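\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Limits of Variance Backpropagation for Q-Function Estimators in Finite-Horizon MDP Search with Shared States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how accurately the uncertainty of a Q-function estimator can be backpropagated in a finite-horizon Markov decision process (MDP) with $K$ states when different paths share states. Accuracy is measured by a worst-case ratio on the scale of sample size. Our main result concerns the variance-based upper confidence bound, which maximizes over policies. Suppose that each state sends $B$ bits, with $2\le B\le e^K$, and that the number of actions is unrestricted. Then the best ratio of a deterministic scheme is $K/\sqrt{\min\{B,K\}\ln B}$, up to logarithmic factors in $K$ and in the numerical range of the inputs. Thus, with a few numbers per state, adding standard errors is essentially optimal. With $K$ numbers the ratio falls to about $\sqrt K$, and no polynomial message length improves that exponent. The upper bound is attained by parallel Bellman recursions. The lower bound holds at horizon three and allows any number of communication rounds. For Gaussian rewards and fixed sample sizes, it extends to every confidence bound, randomized or not, with error probability at most $K^{-9K}$. On trees, short messages give a ratio arbitrarily close to one.
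\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{onte} Carlo tree search (MCTS) estimates the values of a Markov decision process (MDP) by simulation. It uses the uncertainty of these estimates to decide where to sample and when to stop \cite{uct,ocba,gape}. The method is practical because values and uncertainties are both backpropagated: each state combines its own statistics with a few numbers from its successors. In many applications, including inventory control, different paths reach the same state, and merging them pools their samples \cite{graph}. The Bellman recursion for values is unaffected by this sharing. We ask what sharing does to recursions for uncertainty.

Two kinds of recursion are in use. The first adds standard errors, as range-based and Bernstein-type bonuses do \cite{azar,gape,madhow}. It remains valid with shared states, but in an MDP with $K$ states it can call for $K$ times more samples than necessary. The second adds variances. Yue \emph{et al.}~\cite{yue} derive such a recursion, implement it with node-local statistics, and use it in optimal computing budget allocation (OCBA). Their derivation assumes independent successor estimates. When successors have common descendants, the result can be too small by a factor exponential in the horizon.

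One would like a recursion that is as safe as the first and as sharp as the second, perhaps with longer or nonlinear messages. To our knowledge, no earlier result says whether one exists.

In this paper, we show that in the worst case it does not, and we find the optimal tradeoff between message length and accuracy up to logarithmic factors. Section~\ref{sec:model} defines the problem. Section~\ref{sec:upper} constructs the recursions. One of them uses $K$ numbers per state and reduces the worst-case loss from $K$ to order $\sqrt K$. Section~\ref{sec:lower} proves the matching lower bounds for deterministic schemes, on MDPs whose number of actions may grow with the message length. It also shows that randomization cannot improve the exponent $1/2$ with polynomial messages. For Gaussian rewards, fixed sample sizes and very small error probabilities, the loss applies to every valid confidence bound computed with such messages. Section~\ref{sec:mcts} gives a stopping rule for MCTS, and Section~\ref{sec:conclusion} concludes.

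\section{Variance Propagation with Shared States}\label{sec:model}
Consider an undiscounted MDP with horizon $H$ and finite action sets. Time is included in the state, and there are at most $K$ nonterminal states, where $K\ge3$. Write $V$ and $Q$ for the optimal value functions. Policies are deterministic and Markov. The MDP is a \emph{tree} if each nonterminal state other than the root has exactly one predecessor state--action pair. The letters $c$ and $C$ denote positive universal constants that may change from line to line.

After $N(s,a)\ge1$ samples at each pair, state $s$ holds three \emph{local statistics} for each action:
\begin{itemize}
\item the mean observed reward $\hat r(s,a)$;
\item the transition frequencies $\hat p(\cdot\mid s,a)$;
\item a local standard error $\sigma(s,a)$.
\end{itemize}
In \cite{yue}, $\sigma^2(s,a)$ is the sample variance of the reward plus the estimated successor value, divided by $N(s,a)$. Our recursions accept any choice of $\sigma$.

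Fix a root pair $(s_0,a_0)$, and let all policies choose $a_0$ at $s_0$. Let $d_\pi(s)$ be the probability under $\hat p$ that policy $\pi$ visits $s$, and put $x_\pi(s)=d_\pi(s)\sigma(s,\pi(s))$. Define
\begin{gather}
\hat Q_\pi=\sum_s d_\pi(s)\hat r(s,\pi(s)),\qquad
\zeta_\pi=\|x_\pi\|_2,\label{eq:zeta}\\
U_\beta=\max_\pi\{\hat Q_\pi+\beta\zeta_\pi\}.\label{eq:U}
\end{gather}
The usual Bellman estimate is $\max_\pi\hat Q_\pi$. For a fixed policy and deterministic sample sizes, $\zeta_\pi^2$ is the standard first-order estimate of the variance of $\hat Q_\pi$; see \cite{mannor,zhu}.

\subsection{Previous Work}
Along the greedy policy $\pi$, the recursion of \cite{yue} is
\begin{equation}\label{eq:old}
z(s)=\sigma^2(s,\pi(s))+\sum_{s'}\hat p(s'\mid s,\pi(s))^2z(s').
\end{equation}
It weights a state by the sum of the squared probabilities of the paths leading to it. In contrast, $\zeta_\pi^2$ uses the square of their sum. The two agree on a tree.

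To see how far they can differ, take a chain of $k$ diamonds. In each diamond, a state moves with equal probabilities to one of two states, and both lead to the start of the next diamond. All rewards vanish except a final one of variance one, which is sampled $N$ times. The root estimate is the mean of these samples, so its variance is exactly $1/N$. All other local variances are zero, and each diamond multiplies \eqref{eq:old} by $\hat p^2+(1-\hat p)^2$. Hence $Nz(s_0)\to2^{-k}$ as all counts grow. This does not contradict \cite{yue}, whose independence hypothesis fails here.

Adding standard errors replaces $\zeta_\pi$ by $\|x_\pi\|_1$, which lies between $\zeta_\pi$ and $\sqrt K\zeta_\pi$. Osband and Van Roy \cite{osband} identified this type of looseness in optimistic algorithms. Uncertainty Bellman equations \cite{ube,luis} propagate posterior variances, either as upper bounds or with source terms that depend on the joint law of the successor values. Communication lower bounds for computing the values themselves appear in \cite{shihab}. We credit the techniques borrowed from streaming algorithms and convex geometry where they are used.

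\subsection{The Variance-Based Confidence Bound}
An upper confidence bound must cover the unknown optimal policy, so the variance under the greedy policy is not enough. The quantity $U_\beta$ is the largest root value obtainable by perturbing $\hat r$ within an ellipsoid with semiaxes $\beta\sigma(s,a)$. The standard method of mixtures (see \cite{kk}) shows that it is a valid bound, even with unknown transitions.

\begin{proposition}\label{prop:valid}
Suppose that rewards lie in $[0,1]$ and that each sampled pair is chosen by an arbitrary rule based on the past. Set
\begin{align*}
\sigma^2(s,a)&=\frac{H^2(N(s,a)+1)}{4N(s,a)^2},\\
\beta^2&=2\ln(1/\delta)+\sum_{s,a}\ln(1+N(s,a)).
\end{align*}
With probability at least $1-\delta$, at all times when every pair has been sampled, for every root pair and every $\pi$,
\[
\hat Q_\pi-\beta\zeta_\pi\le Q(s_0,a_0)\le U_\beta .
\]
\end{proposition}

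\begin{proof}
For a pair $y$, let $e(y)=Q(y)-\hat r(y)-\sum_{s'}\hat p(s'\mid y)V(s')$. Since $V(s)\ge Q(s,\pi(s))$, backward induction gives
\[
Q(s_0,a_0)\ge\hat Q_\pi+\sum_s d_\pi(s)e(s,\pi(s)),
\]
with equality if $\pi$ is optimal after the root. By the Cauchy--Schwarz inequality, it suffices to show that $\sum_y e(y)^2/\sigma^2(y)\le\beta^2$.

The variable $S_y=N(y)e(y)$ is a sum of centered terms with range at most $H$. Put $v=H^2/4$. By Hoeffding's lemma, $\exp\sum_y(\lambda_yS_y-\lambda_y^2vN(y)/2)$ is a supermartingale. Averaging over independent $\lambda_y\sim\mathcal N(0,1/v)$ gives the supermartingale
\[
\prod_y(1+N(y))^{-1/2}\exp\frac{S_y^2}{2v(1+N(y))}.
\]
By Ville's inequality, it never exceeds $1/\delta$, with probability at least $1-\delta$. Taking logarithms completes the proof.
\end{proof}

\subsection{Backpropagation Schemes}
In a \emph{backward recursion}, each state computes one message from its identity, its local statistics and the messages of its successors. All our upper bounds are of this form.

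Our lower bounds allow more. In a \emph{scheme with budget $B$}, states write bits on a common board. The board determines who writes next and when the run ends. Each bit depends only on the board and the writer's local statistics, and each state writes at most $B$ bits in total. The root then computes an output $Z$ from the board and its own statistics. Computation and the number of rounds are unrestricted. A \emph{randomized} scheme also has common random bits.

A scheme has \emph{variance ratio} $\alpha$ if, for a given policy $\pi$, it always returns $\zeta_\pi^2\le Z\le\alpha\zeta_\pi^2$. It has \emph{confidence ratio} $\alpha$ if, for a given $\beta\ge1$, it always returns
\begin{equation}\label{eq:ratio}
U_\beta\le Z\le U_{\beta\sqrt\alpha}.
\end{equation}
Because $\sigma^2$ scales as $1/N$, the ratio is the factor by which sample sizes must grow to compensate for the scheme. Our main result, Theorems~\ref{thm:upper} and~\ref{thm:lower}(b), is that the best deterministic confidence ratio is, up to logarithmic factors,
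\begin{equation}\label{eq:Gamma}
\Gamma=\Gamma(K,B):=\frac{K}{\sqrt{\min\{B,K\}\ln B}}.
\end{equation}

We state upper bounds in real numbers and lower bounds in bits. The two units differ by a logarithmic factor when $\hat r\in[0,1]$ and $\sigma\in[1/W,W]$ for some $W\ge K$. Indeed, each number in our recursions is a monotone function of the successors' numbers that is $1$-Lipschitz in the maximum norm. Rounding upward to a grid of mesh $\varepsilon$ therefore adds at most $H\varepsilon$ to it. Take $\varepsilon=W^{-5}$ for variances and $\varepsilon=\beta W^{-5}$ for confidence bounds. Since $\zeta_\pi\ge1/W$, this changes a ratio by a factor of at most $1+1/K$, and each number needs $O(\ln W)$ bits. The inputs in Theorem~\ref{thm:lower} satisfy these conditions with $W=K$.

\section{Recursive Estimation}\label{sec:upper}
We first treat two easier problems, in which either sharing or maximization is absent. We then allow both.

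\subsection{Confidence Bounds on Trees}
The rounding method for knapsack problems \cite{ibarra} handles trees.

\begin{proposition}\label{prop:tree}
On trees with $\sigma\in[1/W,W]$, $W\ge K$, and for $0<\eta\le1$, a backward recursion with $O(\eta^{-1}H\ln W)$ numbers per state has confidence ratio $1+\eta$.
\end{proposition}

\begin{proof}
For each policy, evaluate \eqref{eq:old} while rounding upward at every state to a power of $(1+\eta)^{1/H}$. At the root, the result $v_\pi$ lies in $[\zeta_\pi^2,(1+\eta)\zeta_\pi^2]$. At each state it takes one of $O(\eta^{-1}H\ln W)$ values. For each of them, let the message give the largest estimated return among policies with that rounded variance. Policies in different subtrees can be chosen independently, so the successors' messages determine the parent's. The root outputs $\max_\pi\{\hat Q_\pi+\beta\sqrt{v_\pi}\}$.
\end{proof}

\subsection{The Variance under a Given Policy}
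Part (b) below applies the random-sign sketch of \cite{ams}. Its messages are a linear version of randomized value functions \cite{rlsvi}.

\begin{theorem}\label{thm:variance}
Fix a policy $\pi$ in an MDP with arbitrary sharing.
\begin{itemize}
\item[(a)] For $1\le B\le K$, a deterministic backward recursion with $B$ numbers per state has variance ratio $\lceil K/B\rceil$.
\item[(b)] For $0<\eta,\delta<1$, a randomized backward recursion with $\lceil12\eta^{-2}\ln(2K/\delta)\rceil$ numbers per state estimates $\zeta_\pi^2$ within a factor $1\pm\eta$, from all starting states simultaneously, with probability at least $1-\delta$.
\end{itemize}
\end{theorem}

\begin{proof}
Assign a vector $\xi_s\in\mathbb R^B$ to each state, and compute
\[
G(s)=\sigma(s,\pi(s))\xi_s+\sum_{s'}\hat p(s'\mid s,\pi(s))G(s'),
\]
with $G=0$ at terminal states. Then $G(s_0)=\sum_sx_\pi(s)\xi_s$.

For (a), divide the states into $B$ blocks of size at most $\lceil K/B\rceil$. Let $\xi_s$ be the coordinate vector of the block containing $s$, and output $\|G(s_0)\|_2^2$. The lower bound follows from $x_\pi\ge0$, and the upper bound from the Cauchy--Schwarz inequality in each block.

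For (b), let $B$ be the stated number. Give the $\xi_s$ independent uniform $\pm1$ entries, independent of the statistics, and output $\|G(s_0)\|_2^2/B$. By \cite{achlioptas}, its relative error exceeds $\eta$ with probability at most $2\exp(-B(\eta^2/4-\eta^3/6))\le\delta/K$. A union bound over starting states completes the proof.
\end{proof}

\subsection{Confidence Bounds with Shared States}
Replacing a confidence ellipsoid by a polytope is a known way to make optimism tractable \cite{dani}. General approximations with polynomially many vertices lose a factor of nearly $\sqrt K$ in width \cite{barvinok}, which is a ratio of nearly $K$. We do better because the vectors $x_\pi$ are nonnegative.

\begin{theorem}\label{thm:upper}
For $2\le B\le e^K$, a deterministic backward recursion with at most $B$ numbers per state has confidence ratio at most
\[
\begin{cases}
9K/\sqrt B,&B\le K,\\[2pt]
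3(1+\ln K)+3\sqrt{K\ln K/\ln B},&B>K.
\end{cases}
\]
In both cases the ratio is at most $C\,\Gamma\ln K$.
\end{theorem}

\begin{proof}
Suppose that a family $\mathcal G\subset\mathbb R^K$ satisfies
\begin{equation}\label{eq:cover}
\|x\|_2\le\max_{\gamma\in\mathcal G}\langle\gamma,x\rangle\ \ (x\ge0),
\qquad \max_{\gamma\in\mathcal G}\|\gamma\|_2^2\le\alpha .
\end{equation}
For each $\gamma\in\mathcal G$, run the Bellman recursion
\begin{align}
Q_\gamma(s,a)&=\hat r(s,a)+\beta\gamma(s)\sigma(s,a)\notag\\
&\quad+\sum_{s'}\hat p(s'\mid s,a)V_\gamma(s'),\label{eq:bellman}
\end{align}
with $V_\gamma(s)=\max_aQ_\gamma(s,a)$ and zero terminal values. Output
\[
Z=\max_\gamma Q_\gamma(s_0,a_0)
=\max_\pi\Bigl\{\hat Q_\pi+\beta\max_\gamma\langle\gamma,x_\pi\rangle\Bigr\}.
\]
Then \eqref{eq:cover} implies \eqref{eq:ratio}, and each message has $|\mathcal G|$ numbers.

To construct $\mathcal G$, divide the states into $b$ blocks of size at most $q=\lceil K/b\rceil$. Fix an integer $1\le h\le b$ and a number $\lambda>0$. For each ordered list of distinct blocks $I_1,\dots,I_h$, include
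\[
\gamma=\sum_{j=1}^h(j^{-1/2}+\lambda)\one_{I_j}+\frac{1}{4\lambda h}\one .
\]
There are at most $b^h$ such vectors.

Given $x\ge0$, let $y_1\ge\dots\ge y_b$ be its block sums, so that $\|x\|_2\le\|y\|_2$. Writing $(y_1,\dots,y_h)$ as a nonnegative combination of indicators of initial segments bounds its norm by $\sum_{j\le h}(\sqrt j-\sqrt{j-1})y_j$. The remaining entries are at most $y_h$. Hence
\begin{align*}
\|y\|_2&\le\sum_{j\le h}\frac{y_j}{\sqrt j}+\sqrt{y_h\|y\|_1}\\
&\le\sum_{j\le h}\frac{y_j}{\sqrt j}+\lambda hy_h+\frac{\|y\|_1}{4\lambda h}
\le\langle\gamma,x\rangle,
\end{align*}
where $\gamma$ lists the $h$ largest blocks in order. Also,
\[
\|\gamma\|_2^2\le3\Bigl(q(1+\ln h)+qh\lambda^2+\frac{K}{16\lambda^2h^2}\Bigr).
\]
Choosing $\lambda^2=\frac14\sqrt{K/(qh^3)}$ proves \eqref{eq:cover} with
\[
\alpha=3q(1+\ln h)+\tfrac32\sqrt{Kq/h}.
\]
For $B\le K$, take $b=B$ and $h=1$, and use $q\le2K/B$. For $B>K$, take $b=K$ and $h=\lfloor\ln B/\ln K\rfloor\ge\ln B/(2\ln K)$. In the latter case $\Gamma\ge1$, which gives the last assertion.
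\end{proof}

\section{Limits of Node-Local Schemes}\label{sec:lower}
We now show that no deterministic scheme improves substantially on these recursions. In a random MDP from the family below, no policy can concentrate its visits on a few states. Yet short messages are always consistent with another MDP in which some policy can. Random set systems were used for communication lower bounds in \cite{nisan}, and our accounting of information across actions follows \cite{bjks}.

\subsection{A Three-Period Family}
Choose positive integers $m$ and $M$ with $m+1\le K/2$, and set $t=\lfloor(K-1)/(m+1)\rfloor$. Then $1+t+tm\le K$ and $tm\ge K/4$. Write $[t]=\{1,\dots,t\}$. An instance is an array $X$ of words $X_{i,a}\in[t]^m$, indexed by $i\in[t]$ and $a\in[M]$.
\begin{itemize}
\item The root has one action, which leads to a uniformly chosen \emph{middle state} $i\in[t]$.
\item Middle state $i$ has $M$ actions. Action $a$ draws $j\in[m]$ uniformly and leads to the \emph{leaf} $(j,X_{i,a}(j))$.
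\item Each of the $tm$ leaves has one action, which ends the process.
\end{itemize}
Only middle state $i$ knows the row $X_i=(X_{i,a})_a$. Define
\[
F(X)=\max_\pi\sum_{s\text{ a leaf}}d_\pi(s)^2 .
\]

\begin{lemma}\label{lem:spread}
Let $X$ be uniformly random, and put $\ell=\min\{4M,t\}$. With probability at least $0.99$,
\[
F(X)\le\frac{1}{tm}\Bigl(460+\frac{\ell(6+\ln M)}{m}\Bigr).
\]
\end{lemma}

\begin{proof}
For a policy $\pi$, let $n_{j,v}$ count the $i$ with $X_{i,\pi(i)}(j)=v$, so that $d_\pi(j,v)=n_{j,v}/(tm)$. Let $k_{j,v}$ count all pairs $(i,a)$ with $X_{i,a}(j)=v$. Since $n_{j,v}\le\min\{k_{j,v},t\}$,
\begin{equation}\label{eq:split}
n_{j,v}^2\le\min\{n_{j,v},\ell\}^2+k_{j,v}^2\one\{k_{j,v}>4M\}.
\end{equation}
A binomial variable $J$ with mean $\mu$ satisfies
\begin{equation}\label{eq:binom}
\E[J^2e^J]\le(e\mu+e^2\mu^2)e^{(e-1)\mu},
\end{equation}
as one sees by differentiating its moment generating function twice.

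The variable $k_{j,v}$ is binomial with mean $M$. The last term of \eqref{eq:split} therefore has expectation at most $e^{-4M}\E[k_{j,v}^2e^{k_{j,v}}]\le2$. Its sum over leaves does not depend on $\pi$ and exceeds $400tm$ with probability at most $1/200$.

Now fix $\pi$ and put $z_{j,v}=\min\{n_{j,v},\ell\}^2/\ell$. This is at most both $n_{j,v}$ and $n_{j,v}^2/\ell$. Using $e^z\le1+ze^z$ and \eqref{eq:binom} with $\mu=1$, we get $\E e^{z_{j,v}}\le1+57/\ell$. The vectors $(n_{j,v})_v$ are multinomial and are independent for different $j$. Multinomial counts are negatively associated \cite{joagdev}, so the expectation of a product of nonnegative nondecreasing functions of distinct counts is at most the product of their expectations. Thus
\[
\E\exp\sum_{j,v}z_{j,v}\le\exp(57tm/\ell).
\]
Apply Markov's inequality and a union bound over the $M^t$ policies. Except with probability $e^{-6}$, every policy satisfies
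\[
\sum_{j,v}\min\{n_{j,v},\ell\}^2\le57tm+\ell(t\ln M+6).
\]
Adding the two bounds and dividing by $(tm)^2$ proves the lemma.
\end{proof}

\subsection{Instances with the Same Messages}
Write $D(\cdot\|\cdot)$ for relative entropy and $I$ for mutual information, both in nats. We use Marton's inequality \cite{marton}: any law $\nu$ on $[t]^m$ can be coupled with the uniform law $u$ so that the expected Hamming distance is at most $\sqrt{mD(\nu\|u)/2}$.

Fix a deterministic scheme with budget $B$, and fix all inputs other than $X$. Let $X$ be uniform and let $\Pi$ be the final board. Each written bit constrains only the writer's input. The arrays producing a given board therefore form a product set, and the rows $X_i$ are independent given $\Pi$. Only the middle states have variable inputs, so there are at most $2^{tB}$ boards.

Let $D_{i,a}$ be the relative entropy, with respect to $u$, of the conditional law of $X_{i,a}$ given $\Pi$. Since the words are independent,
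\begin{equation}\label{eq:info}
\sum_{i,a}\E D_{i,a}=\sum_{i,a}I(X_{i,a};\Pi)\le I(X;\Pi)\le tB .
\end{equation}

\begin{lemma}\label{lem:plant}
If $mM\ge200B$, there is a random array $Y$, coupled with $X$, such that
\begin{itemize}
\item[(i)] $Y$ and $X$ produce the same board;
\item[(ii)] $F(Y)\ge1/(4m)$ with probability at least $0.9$;
\item[(iii)] $D(\operatorname{law}Y\,\|\operatorname{law}X)\le K\ln K$.
\end{itemize}
\end{lemma}

\begin{proof}
Given $\Pi$, let $a_i$ minimize $D_{i,a}$. For each $i$, take a Marton coupling of $u$ with the conditional law of $X_{i,a_i}$. Draw one uniform word $T$, independent of $X$.

Given $(\Pi,T)$, generate the rows $Y_i$ independently, as follows. Draw $Y_{i,a_i}$ from the $i$th coupling, conditional on its uniform component being $T$. Then draw the rest of the row from the law of $X_i$ given $\Pi$ and $X_{i,a_i}=Y_{i,a_i}$. Given $\Pi$ alone, each $Y_i$ has the same law as $X_i$. Hence $Y$ lies in the product set of $\Pi$, which proves (i).

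Let $A$ be the fraction of pairs $(i,j)$ with $Y_{i,a_i}(j)\ne T(j)$. By Marton's inequality, Jensen's inequality and \eqref{eq:info},
\[
\E A\le\frac1t\sum_i\E\sqrt{\frac{D_{i,a_i}}{2m}}
\le\sqrt{\frac{B}{2mM}}\le\frac1{20}.
\]
So $A\le1/2$ with probability at least $0.9$. On this event, the policy $\pi(i)=a_i$ puts mass at least $1/2$ on the $m$ leaves $(j,T(j))$. The Cauchy--Schwarz inequality gives (ii).

Finally, compare the laws of $(\Pi,T,Y)$ and $(\Pi,T,X)$. In both, the rows are independent given $(\Pi,T)$. Data processing and the chain rule give
\[
D(\operatorname{law}Y\,\|\operatorname{law}X)\le\sum_iI(Y_i;T\mid\Pi)\le tm\ln t,
\]
because $T$ has entropy $m\ln t$. This proves (iii).
\end{proof}

\subsection{Lower Bounds on the Ratios}
Part (a) is the MDP counterpart of a bound of Chakrabarti and Kale \cite{ck} for deterministic estimation of second frequency moments. Parts (b) and (c) measure the additional cost of maximizing over policies.

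\begin{theorem}\label{thm:lower}
Let $B\ge2$. The following bounds hold already for MDPs with horizon three and at most $K$ nonterminal states.
\begin{itemize}
\item[(a)] Every deterministic scheme with budget $B$ has variance ratio at least $cK/B$, even with one action per state.
\item[(b)] Every deterministic scheme with budget $B$ has confidence ratio at least $c\,\Gamma(K,B)$, even with $O(K+B)$ state--action pairs.
\item[(c)] Suppose that a randomized scheme with budget $B$ satisfies \eqref{eq:ratio} with probability at least $2/3$ on every input with at most $CKB$ actions per state. Then $\alpha\ge c\sqrt{K/\ln(KB)}$.
\end{itemize}
\end{theorem}

\begin{proof}
Use the following parameters:
\[
\begin{array}{c|cc}
&m&M\\\hline
\text{(a)}&200B&1\\
\text{(b)}&\bigl\lceil\sqrt{\min\{B,K\}\ln B}\,\bigr\rceil&\lceil200B/m\rceil\\
\text{(c)}&\bigl\lceil\sqrt{K\ln(KB)}\,\bigr\rceil&200t^2B
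\end{array}
\]
In each case we must show that $\alpha\ge cK/m$. If $m+1>K/2$, this follows from $\alpha\ge1$. Otherwise the family is defined. In (b) it has $1+tm+tM=O(K+KB/m^2)=O(K+B)$ pairs, and in (c) it has $M=O(KB)$.

We first check that $\ell(6+\ln M)\le Cm$. In (a), this holds because $\ell\le4$. In (b), we have $6+\ln M\le C\ln B$. If $B\le K$, use $\ell\le4M\le C\sqrt{B/\ln B}$. If $B>K$, use $\ell\le K/m\le m/\ln B$. In (c), use $6+\ln M\le C\ln(KB)$ and $\ell\le K/m\le m/\ln(KB)$. Lemma~\ref{lem:spread} now gives a universal $C_0$ such that
\begin{equation}\label{eq:spread}
\Prob\bigl(F(X)\le C_0/K\bigr)\ge0.99 .
\end{equation}

Let $\hat p$ be the transition law of the instance, and set $\hat r=0$. Set $\sigma=1$ at the leaves and $\sigma=1/K$ elsewhere. Then
\[
F(X)\le\max_\pi\zeta_\pi^2\le F(X)+2/K^2,\quad
U_\beta=\beta\max_\pi\zeta_\pi .
\]

For (a) and (b), Lemma~\ref{lem:plant} and \eqref{eq:spread} give arrays $X$ and $Y$ with the same board, with $F(X)\le C_0/K$ and $F(Y)\ge1/(4m)$. The scheme has the same output on both. Therefore $1/(4m)\le\alpha(C_0+1)/K$, as required.

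For (c), compare uniform $X$ with the following planted array. Choose a word $T$ and actions $a_1,\dots,a_t$ uniformly and independently, and overwrite every $X_{i,a_i}$ with $T$. The planted array has $F\ge1/m$.

Fix the scheme's random bits. Let $f_{i,a}$ be the density, with respect to $u$, of $X_{i,a}$ given $\Pi$ under the uniform law. By the product structure, planting multiplies the probability of a board by $\E_{T,a}\prod_if_{i,a_i}(T)$. For nonnegative numbers, $\prod_if_i\ge1-\sum_i(1-f_i)_+$. The total variation distance between the two laws of the board is thus at most
\[
\sum_i\E\bigl(1-f_{i,a_i}(T)\bigr)_+
\le\sum_i\E\sqrt{\frac{D_{i,a_i}}2}
\le t\sqrt{\frac B{2M}}=\frac1{20},
\]
by Pinsker's inequality and \eqref{eq:info}. Averaging over the random bits gives the same bound for the output.

If $\alpha(C_0+1)/K<1/m$, the event $Z<\beta/\sqrt m$ has probability at least $0.66$ for the uniform array and at most $1/3$ for the planted array. This is a contradiction.
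\end{proof}

We make three observations on this result.
\begin{itemize}
\item With $B=O(\ln K)$, part (b) gives a ratio of $K$ up to logarithms. Adding standard errors is therefore essentially the best deterministic recursion with a few numbers per state.
\item For $B\le K$, longer messages improve the variance ratio as $1/B$, but the confidence ratio only as about $1/\sqrt B$. Beyond $B=K$, the confidence ratio stays near $\sqrt K$ for every polynomial $B$.
\item A forward pass with one number per transition computes $d_\pi$, and hence the variance at one root. This is consistent with (a), since each middle state there has $200B$ transitions.
\end{itemize}

\subsection{Arbitrary Valid Confidence Bounds}
A scheme might be statistically valid without ever approximating $U_\beta$. It might also use the noise in its samples as a source of randomness. Neither possibility avoids the loss when the error probability is small.

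Give leaf $s$ independent $\mathcal N(\theta(s),1)$ rewards, with $\theta$ unknown, and sample each leaf $n$ times. All other rewards are zero. Each state knows its own samples and its own transition probabilities exactly. Call an output $Z$ \emph{valid} if $\Prob(Z\ge Q(s_0,a_0))\ge1-\delta$ for every $X$ and $\theta$. In $U_\beta$, take $\sigma=n^{-1/2}$ at the leaves and $\sigma=0$ elsewhere.

\begin{theorem}\label{thm:stat}
Let $B\ge2$, $\Gamma\ge8$, and $L:=\ln(1/\delta)\ge9K\ln K$. Use the family of Theorem~\ref{thm:lower}(b), and put $w_0=\sqrt{L/(Kn)}$. For every valid scheme with budget $B$, possibly randomized, there is an array $X$ such that at $\theta=0$, where $Q(s_0,a_0)=0$,
\[
\Prob\bigl(Z\ge c\sqrt\Gamma\,w_0\bigr)\ge1/2 .
\]
In contrast, $U_{2\sqrt L}$ is valid, and on the same instance it is at most $Cw_0$ with probability at least $1-\delta$. If $K\ge500B$, the same statements hold for the single-action family of Theorem~\ref{thm:lower}(a), with $K/B$ in place of $\Gamma$.
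\end{theorem}

\begin{proof}
The hypotheses ensure that $m+1\le K/2$. Put $\kappa=\sqrt L/3$ and
\[
w=\frac{\kappa}{2\sqrt{mn}}=\frac{w_0}{6}\sqrt{K/m}.
\]
Suppose that $\Prob(Z<w)>1/2$ at $\theta=0$ for every $X$ with $F(X)\le C_0/K$. We derive a contradiction.

Let $\omega$ consist of all leaf samples and random bits, and let $P_\theta$ be its law. Draw $\omega\sim P_0$ and an independent uniform $X$. For each $\omega$ the scheme is deterministic, so Lemma~\ref{lem:plant} supplies an array $Y$. The construction is measurable, since it depends on $\omega$ only through a partition of the finite set of arrays.

Let $\mathsf R$ be the joint law of $(Y,\omega)$, and define
\[
\mathcal E=\{F(Y)\ge1/(4m),\ Z(Y,\omega)<w\}.
\]
Since $Z(Y,\omega)=Z(X,\omega)$, \eqref{eq:spread} and Lemma~\ref{lem:plant}(ii) give $\mathsf R(\mathcal E)\ge0.495-0.1>1/3$. By Lemma~\ref{lem:plant}(iii),
\[
I(Y;\omega)\le\E\,D\bigl(\operatorname{law}(Y\mid\omega)\,\|\operatorname{law}X\bigr)\le K\ln K.
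\]

For each array $Y$, let $d_Y$ be the leaf distribution of a policy attaining $F(Y)$. Set
\[
\theta_Y=\frac{\kappa\,d_Y}{\sqrt n\,\|d_Y\|_2}.
\]
Define a second law $\mathsf S$, under which $Y$ has the same marginal and $\omega\sim P_{\theta_Y}$ given $Y$. If $F(Y)\ge1/(4m)$, the MDP $(Y,\theta_Y)$ has root value at least $\langle d_Y,\theta_Y\rangle\ge w$. Validity therefore implies $\mathsf S(\mathcal E)\le\delta$.

Let $g$ be $\sqrt n$ times the vector of leaf sample means. Under $\mathsf R$ it is standard normal, so $\E_{\mathsf R}\|g\|_2\le\sqrt K$. The Gaussian likelihood ratio gives
\begin{align*}
D(\mathsf R\|\mathsf S)
&=I(Y;\omega)+\frac{\kappa^2}{2}
-\kappa\,\E_{\mathsf R}\frac{\langle g,d_Y\rangle}{\|d_Y\|_2}\\
&\le K\ln K+\kappa^2+K/2 .
\end{align*}
On the other hand, data processing for the event $\mathcal E$ gives
\[
D(\mathsf R\|\mathsf S)\ge\mathsf R(\mathcal E)\ln\frac1{\mathsf S(\mathcal E)}-\ln2\ge\frac L3-\ln2 .
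\]
Together these yield $2L/9\le K\ln K+K/2+\ln2$, contrary to $L\ge9K\ln K$. Hence some $X$ with $F(X)\le C_0/K$ has $\Prob(Z\ge w)\ge1/2$. The lower bounds follow, since $K/m\ge\Gamma/2$ in family (b) and $K/m=K/(200B)$ in family (a).

For any $\theta$, Gaussian concentration shows that the standardized vector of leaf errors has norm at most $\sqrt K+\sqrt{2L}\le2\sqrt L$, with probability at least $1-\delta$. On that event, every $\hat Q_\pi$ is within $2\sqrt L\,\zeta_\pi$ of the true value of $\pi$. Thus $U_{2\sqrt L}$ is valid. At $\theta=0$, the same event gives $U_{2\sqrt L}\le4\sqrt{LF(X)/n}\le Cw_0$.
\end{proof}

For example, suppose that a competing root action has known value $\Delta>0$. On all instances with $\theta=0$ and $F(X)\le C_0/K$, the bound $U_{2\sqrt L}$ certifies that $a_0$ is worse, with probability at least $1-\delta$, once $n\ge CL/(K\Delta^2)$. A valid scheme with budget $B$ that succeeds on all of them with probability above $1/2$ needs $n\ge c\,\Gamma L/(K\Delta^2)$. The ratio $\Gamma$ is therefore a real cost in samples.

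\section{Integration with MCTS Algorithms}\label{sec:mcts}
Variance estimates serve two purposes in MCTS, and the results above separate them.

\subsection{Selection}
The OCBA rule of \cite{ocba,yue} uses the variance along the greedy policy. The recursion of Theorem~\ref{thm:variance}(b) supplies it with logarithmically many numbers per state, whatever the pattern of sharing. Fresh signs should be drawn at each sweep, because the selection rule makes later statistics depend on earlier signs.

\subsection{Stopping}
A stopping rule needs a confidence bound. For $B=K$, the construction of Theorem~\ref{thm:upper} has a simpler form. For each state $y$, put
\begin{equation}\label{eq:simple}
\gamma_y(s)=\tfrac12\bigl(K^{1/4}\one\{s=y\}+K^{-1/4}\bigr).
\end{equation}
For $x\ge0$, we have $\|x\|_2\le\sqrt{\|x\|_\infty\|x\|_1}\le\max_y\langle\gamma_y,x\rangle$. Also, $\|\gamma_y\|_2^2=(\sqrt K+1)/2$. By \eqref{eq:cover}, the confidence ratio is $(\sqrt K+1)/2$. For $K=10^4$, this guarantee is $50.5$, compared with $10^4$ for adding standard errors.

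\begin{algorithm}[t]
\caption{Stopping Test with Shared States}\label{alg:stop}
\DontPrintSemicolon
\KwIn{local statistics, error probability $\delta$}
Set $\sigma$ and $\beta$ as in Proposition~\ref{prop:valid}\;
\ForEach{state $s$, from the last period to the first}{
Compute the Bellman estimates and a greedy action\;
Compute $Q_{\gamma_y}(s,\cdot)$ and $V_{\gamma_y}(s)$ for all $y$ by \eqref{eq:bellman} and \eqref{eq:simple}\;
}
Let $\pi$ be the greedy policy and $a^*=\pi(s_0)$\;
Compute $\zeta_\pi$ by Theorem~\ref{thm:variance}(a) with $B=K$\;
\If{$\hat Q_\pi-\beta\zeta_\pi>\max_yQ_{\gamma_y}(s_0,a)$ for all $a\ne a^*$}{
Stop and return $a^*$\;
}
\end{algorithm}

Algorithm~\ref{alg:stop} may be run at any times after every pair has been sampled. By Proposition~\ref{prop:valid}, for rewards in $[0,1]$ and any selection rule, the probability that it ever returns a suboptimal action is at most $\delta$. A sweep takes $O(KE)$ operations, where $E$ is the number of distinct observed transitions. These guarantees require a full backward sweep. Updating only the sampled path can leave the other parents of a shared state out of date.

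\section{Conclusion}\label{sec:conclusion}
We studied the backpropagation of uncertainty in finite-horizon MDPs with shared states. Up to logarithmic factors, we determined the best deterministic ratios: $K/B$ for the variance under a given policy, and $K/\sqrt{\min\{B,K\}\ln B}$ for the variance-based confidence bound. Random signs remove the first loss when a moderate failure probability is acceptable. With polynomial messages and enough actions, no randomization reduces the second below about $\sqrt K$. For Gaussian rewards, fixed sample sizes and error probability at most $K^{-9K}$, both losses are lower bounds on the sample cost of valid confidence bounds.

These are worst-case results, and we have not tested the recursions numerically. The budget counts all bits sent by a state, so a method that accumulates information over many sweeps is constrained only through that total. Two questions remain open. For $B<K$, the best randomized confidence ratio with constant failure probability lies between about $\sqrt K$ and $K/\sqrt B$. It is also unknown how the sample cost in Theorem~\ref{thm:stat} behaves when $\ln(1/\delta)$ is much smaller than $K\ln K$.

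\end{document}
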